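# Majority Filtering with FedAvg-Sized State: Tight Bounds for Merging Poisoned Gradients with a Known Noise Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** SecApp defends federated reinforcement learning by finding a gradient that is close to a majority of the others. It holds all $K$ reports at one server, whereas FedAvg holds one weight and one vector and can merge partial results in any order. We determine how far this overhead can be reduced when relays are honest and benign reports lie within a known distance $r$ of the true gradient.

Consider symmetric, homogeneous, isometry-equivariant rules that merge (weight, vector) pairs along arbitrary trees. Against a malicious weight fraction below $\alpha<1/2$, their optimal worst-case error is exactly $\pi r/(2\arccos\frac{\alpha}{1-\alpha})$, in every dimension. A single server that reads the reports once can guarantee error $60r$ under any benign majority while storing three vectors. Trees of relays are harder. Suppose that $f$ of $K=2f+1$ agents are malicious, the dimension is at least logarithmic in $K$, and the previous aggregate has error at most $\Lambda r$ with $\Lambda\ge1$. If deterministic relays send $s\ge\log_2^5(K\Lambda)$ bits per coordinate, the optimal error on the worst tree is $\Theta(r\min\{\Lambda,\sqrt{1+\log K/\log s}\})$.

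## I. Introduction

In federated reinforcement learning (FRL), agents send policy gradients to a server, and some agents may lie [2]. Zhang et al. [1] propose SecApp for vehicles that report to a roadside server. SecApp keeps the reports that have a majority of all reports within a threshold $\psi$ and selects a center gradient among them. It then filters again using the previous aggregate. If benign reports lie within $r=\psi/2$ of the true gradient, the center gradient has error at most $3r$ under any benign majority.

Zhang et al. want the defense to cost about as much as plain averaging. They note that the filter needs $O(K^2)$ distances, and they list local-area aggregation as future work. Both points lead to the question studied here: how much must be stored or forwarded to preserve what the majority filter achieves?

**Main Contribution:** We construct ConeVote, a version of the Boyer–Moore majority vote [3] for noisy vectors. Its state is one weight and one vector. It needs only a global bound on the malicious fraction, so entire local areas may consist of malicious agents. We prove that its error is exactly optimal among rules with FedAvg's state and symmetries.

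**Theory Achievement:** All results assume a known radius $r$ and honest relays.

- Among symmetric, homogeneous and equivariant rules for merging weighted reports along arbitrary trees, the optimal error is $C^*(\alpha)r$ (Theorem 1), where
$$C^*(\alpha)=\frac{\pi}{2\arccos\frac{\alpha}{1-\alpha}}.$$
For example, $C^*(1/3)=3/2$.
- At a single server, one pass and three vectors give error at most $60r$ under every benign majority (Theorem 2).
- For a bare majority, we determine up to constants the best error of deterministic relays on the worst tree (Theorem 3). This holds in at least logarithmic dimension and for at least polylogarithmically many bits per coordinate. Constant error requires $K^{\Omega(1)}$ bits per coordinate, unless the previous aggregate already has error $O(r)$.

**Notations:** The norm is Euclidean on $\mathbb R^d$, and $B(y,r)$ is a closed ball. The variance of a random vector $X$ is $\mathbb E\|X-\mathbb EX\|^2$. We set $\chi_x(y)=1$ if $\|x-y\|\le r$, and $\chi_x(y)=-1$ otherwise. For a distribution or finite multiset $Q$, we write $\chi_Q$ for the average of $\chi_x$ over $Q$.

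## II. Motivation and Observation

***Observation 1. Local majority filters do not compose.*** Split nine agents into three areas of three. Put two attackers in each of two areas, all reporting the same distant vector. Both areas forward that vector, and it wins at the top. With $h$ tiers, a malicious fraction $(2/3)^h$ suffices. The same loss is known for iterated medians [7].

***Observation 2. Forwarding vote margins does not repair this.*** A natural rule keeps the heavier of two vectors. It adds their weights if they are within $\psi$ and subtracts them otherwise. On a line, a malicious report at $j\psi$ can then absorb any number of lighter summaries at $(j-1)\psi$. By induction, summaries arbitrarily far from the truth can consist almost entirely of benign weight.

***Observation 3. SecApp's analysis needs accurate history.*** The condition on the scaling factor in [1, Theorem 1] requires the previous aggregate to be within $\psi$ of the new center gradient. That aggregate is then already an $O(r)$-accurate answer. Theorem 3 measures what a less accurate one is worth.

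## III. Problem Statement and System Architecture

**Threat model:** Let $g$ be the true gradient in the current round. Agent $k$ reports $x_k\in\mathbb R^d$ and has a weight $p_k>0$ assigned by the system, as in FedAvg. Benign reports lie in $B(g,r)$, and malicious reports are arbitrary. The agents are the leaves of a rooted tree whose internal nodes follow the protocol.

**Attacker's knowledge:** As in [1], attackers know the algorithm and all gradients. Guarantees are worst-case over the reports and the positions of the attackers.

**Defender's knowledge and goal:** The defender knows $r$. A method has *ratio* $C$ if its output is within $Cr$ of $g$ on every admissible input. We study two classes of methods.

*Weighted merge rules.* Such a rule is a binary operation $\oplus$ on summaries $(w,c)\in[0,\infty)\times\mathbb R^d$. All summaries of weight zero are identified with an empty summary, which is neutral. We require three properties of FedAvg.

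1. **Symmetry:** the order of the two arguments is irrelevant.
2. **Homogeneity:** multiplying both weights by $t>0$ multiplies the output weight by $t$ and preserves the output vector.
3. **Equivariance:** applying an isometry to both vectors applies it to the output vector and preserves the output weight.

The rule may depend on $r$, $\alpha$ and $d$. It need not be associative or continuous. An instance is any finite binary tree with leaves $(p_k,x_k)$. It is admissible if the reports outside $B(g,r)$ carry less than an $\alpha$ fraction of the weight. The root summary must then be nonempty, and its vector is the output.

*General $s$-bit schemes.* There are $K$ reports of unit weight, at most $f$ of them outside $B(g,r)$. Leaves send exact reports to their parents. Every other non-root node sends one of at most $2^{sd}$ messages, chosen as a deterministic Borel function of what it received. The root outputs a vector. Nodes have unlimited computation and know the tree. They also know an *anchor* within $\Lambda r$ of $g$, which models the previous aggregate.

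## IV. ConeVote Solution

For a scale $R>0$, define
$$\angle(x,y)=\min\{\|x-y\|/R,\ \pi\}.$$
ConeVote adds two weights as though they were planar vectors at this angle. Nearby summaries reinforce each other, and distant ones cancel.

**Algorithm 1: ConeVote merge of $(w_1,c_1)$ and $(w_2,c_2)$.**

1. Set $\varphi=\angle(c_1,c_2)$ and $z=w_1+w_2e^{i\varphi}$.
2. If $z=0$, return the empty summary. If $\varphi=0$, return $(w_1+w_2,c_1)$.
3. Otherwise return $\big(|z|,\ c_1+\frac{\arg z}{\varphi}(c_2-c_1)\big)$, where $\arg z\in[0,\varphi]$.

This rule is homogeneous and equivariant. Swapping the arguments preserves $|z|$ and replaces $\arg z$ by $\varphi-\arg z$, so it is also symmetric.

A benign report at distance $r$ from $g$ will count for slightly less than a full vote. This loss matters when the majority is narrow. The next algorithm avoids it by passing to ConeVote only groups that are certified not to be unanimous. We state it for $r=1$, with $R=19$.

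**Algorithm 2: ConeVote-S, for a single server.** Keep a reference vector $b$, a counter $n=0$, an empty buffer $A$ and an empty accumulator $(w,c)$. Only the size, mean and variance of $A$ are stored. For each report $x$, perform one of steps 1–3 and then step 4.

1. If $n=0$, set $b\leftarrow x$ and $n\leftarrow1$.
2. Otherwise, if $\|x-b\|\le5$, add $x$ to $A$.
3. Otherwise, decrease $n$ by one. If $\|x-b\|\le12$, also merge $(1,x)$ into the accumulator.
4. If now $n=0$ and $A$ is nonempty, check the variance of $A$. If it is at most $4$, set $b\leftarrow\operatorname{mean}(A)$ and $n\leftarrow|A|$. If not, merge $(|A|,b)$ into the accumulator. In both cases, empty $A$.

At the end, output $b$ if $n+|A|\ge w$, and output $c$ otherwise.

## V. Theoretical Analysis of Robustness Guarantees

All our upper bounds use the following inequality.

**Lemma 1 (Votes survive merging).** *If ConeVote merges $(w_1,c_1)$ and $(w_2,c_2)$ into $(w,c)$, then for every $y$,*
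$$w\cos\angle(c,y)\ \ge\ w_1\cos\angle(c_1,y)+w_2\cos\angle(c_2,y).$$

*Proof.* Take $R=1$. The case $\varphi=0$ is an equality. If $\varphi=\pi$ and, say, $w_1\ge w_2$, the output is $(w_1-w_2,c_1)$. The claim then follows from $\angle(c_1,y)+\angle(c_2,y)\ge\pi$.

Let $0<\varphi<\pi$. Let $c(t)$ move at unit speed from $c_1$ to $c_2$, and put $\rho(t)=\|c(t)-y\|$ and $F=\cos\min\{\rho,\pi\}$. The derivative $F'$ is Lipschitz. Where $0<\rho<\pi$, the identity $\rho''=(1-\rho'^2)/\rho$ gives
$$F''+F=(1-\rho'^2)\Big(\cos\rho-\frac{\sin\rho}{\rho}\Big)\le0.$$
Where $\rho>\pi$, we have $F''+F=-1$. With $t_0=\arg z$, it follows for $t\in[0,\varphi]$ that
$$F(t)-F(t_0)\cos(t-t_0)-F'(t_0)\sin(t-t_0)=\int_{t_0}^{t}\sin(t-u)\,(F''+F)(u)\,du\le0.$$
Add the cases $t=0$ and $t=\varphi$ with weights $w_1$ and $w_2$. Since $w_1e^{-it_0}+w_2e^{i(\varphi-t_0)}=w$, we obtain $w_1F(0)+w_2F(\varphi)\le wF(t_0)$. ∎

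**Theorem 1 (Exact optimal ratio).** *Let $0<\alpha<1/2$ and $d\ge1$. ConeVote with $R=r/\arccos\frac{\alpha}{1-\alpha}$ has ratio $C^*(\alpha)$. No weighted merge rule has a smaller ratio.*

*Proof.* Normalize $r=1$ and $g=0$, and put $\kappa=(1-\alpha)/\alpha$. Define the *score* of an instance as the weight inside $B(0,1)$ minus $\kappa$ times the weight outside. An instance is admissible exactly when its score is positive.

*Upper bound.* Reports inside the ball satisfy $\cos\angle(x_k,0)\ge1/\kappa$. Applying Lemma 1 at every node shows that the root summary satisfies
$$w\cos\angle(c,0)\ge\sum_kp_k\cos\angle(x_k,0)\ge\text{score}/\kappa>0.$$
Hence $w>0$ and $\|c\|<\pi R/2=C^*(\alpha)$.

*Lower bound.* Let $\oplus$ have finite ratio $C$. Fix an integer $n\ge1$ and a unit vector $u$, and put $a_j=ju/n$ for $j\in\mathbb Z$. Reflection through the point $a_j$ swaps its two neighbors. Symmetry and equivariance therefore give
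$$(1,a_{j-1})\oplus(1,a_{j+1})=(W,a_j),$$
with $W$ independent of $j$. The case $j=0$ is admissible, so $W>0$.

Let $\phi_j$ be the supremum of the scores of instances that have root summary $(1,a_j)$ and no empty summary. By equivariance, $\phi_{-j}=\phi_j$. Single reports and the assumed ratio give
$$\phi_j\ge-\kappa\ \text{ for all }j,\qquad \phi_j\ge1\ \text{ for }|j|\le n,\qquad \phi_j\le0\ \text{ for }|j|>Cn.$$
Joining two instances and dividing all weights by $W$ gives
$$\phi_{j-1}+\phi_{j+1}\le W\phi_j.\tag{1}$$
An infinite value would propagate through (1) to every index, so all $\phi_j$ are finite. Let $J$ be the first positive index with $\phi_J\le0$. Then $n\le J-1\le Cn$.

Suppose $W\ge2$. Whenever $\phi_j\le0$, inequality (1) gives $\phi_{j+1}-\phi_j\le\phi_j-\phi_{j-1}$. Since $\phi_J<\phi_{J-1}$, induction gives $\phi_j\to-\infty$, a contradiction. Thus $W=2\cos\omega$ with $0<\omega<\pi/2$.

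We next show that for each $j$ there is a number $b_j$ such that
$$\phi_{j+l}\le\phi_j\cos l\omega+b_j\sin l\omega\qquad\text{for all integers }|l|\le\pi/\omega.\tag{2}$$
For $1\le l\le\pi/\omega$, multiply (1) at index $j\pm i$ by $\sin((l-i)\omega)\ge0$ and sum over $1\le i<l$. The sum telescopes to
$$\phi_{j\pm l}\le\phi_j\cos l\omega+b^{\pm}\sin l\omega,\qquad b^\pm=\frac{\phi_{j\pm1}-\phi_j\cos\omega}{\sin\omega}.$$
By (1), $b^-\le-b^+$. So (2) holds with $b_j=b^+$.

Put $q=\lfloor\pi/(2\omega)\rfloor$. Adding (2) for $j=0$ and $l=\pm(q+1)$ gives $\phi_{q+1}\le\phi_0\cos((q+1)\omega)<0$. Hence $J\le q+1$, and
$$n\omega\le(J-1)\omega\le\pi/2.\tag{3}$$

Now put $\beta=(J-n)\omega\in(0,\pi/2]$ and apply (2) at $j=J$, where $\phi_J\le0$. The choice $l=n-J$ gives $1\le-b_J\sin\beta$, so $b_J<0$. The choice $l=q$ gives $-\kappa\le b_J\sin q\omega\le b_J\cos\omega$. Together these give $\sin\beta\ge(\cos\omega)/\kappa$. On the other hand, (3) gives
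$$\beta\le\frac\pi2\cdot\frac{J-n}{J-1}\le\frac\pi2\Big(1-\frac{n-1}{Cn}\Big).$$
Consequently,
$$\cos\frac{\pi(n-1)}{2Cn}\ \ge\ \frac1\kappa\cos\frac{\pi}{2n}.$$
Let $n\to\infty$. Since $C\ge1$, we get $\pi/(2C)\le\arccos(1/\kappa)$, which is $C\ge C^*(\alpha)$. ∎

*Remark.* Suppose the rule also adds the weights of identical vectors and is continuous wherever its output is nonempty, as ConeVote is. Then the lower bound holds with unit weights and unrestricted $K$. Indeed, $W>0$ for large $n$ by continuity, so the proof yields a violating instance with no empty summary. Perturb its weights to rationals, clear denominators, and split each leaf into identical unit reports.

**Theorem 2 (Three vectors at one server).** *If more than half of the reports lie in $B(g,r)$, ConeVote-S outputs a point within $60r$ of $g$, in every dimension and for every arrival order.*

The proof maintains an upper bound on the vote margin $\sum_k\chi_{x_k}(y)$ for all $y$ at once. It is given in Appendix A.

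**Theorem 3 (Bandwidth and history on trees).** *Let $K=2f+1\ge3$, $\Lambda\ge1$, $d\ge4\ln(20K)$ and $s\ge\log_2^5(K\Lambda)$. The best ratio of a general $s$-bit scheme, maximized over trees with $K$ leaves, is*
$$\Theta\Big(\min\Big\{\Lambda,\ \sqrt{1+\frac{\log K}{\log s}}\Big\}\Big),$$
*with absolute implied constants.*

For the lower bound, $h$ tiers of independent random displacements keep all reports within $O(\sqrt h)$ of a center. Without changing the top message, we align the displacements along one path and move one report a distance $\Omega(h)$. Appendix B proves this for general $f$. Appendix C gives the matching scheme.

We now return to the FRL setting of [1].

**Corollary 1 (Policy gradients).** *Suppose fewer than $\alpha K$ agents are malicious, with $\alpha<1/2$. Each benign agent averages $\xi$ independent unbiased estimates of $g$, each within $\sigma$ of $g$. For $\theta\in(0,1)$, put $V=2\ln(2K/\theta)$. On any tree, two ConeVote summaries yield an aggregate $\mu$ with*
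$$\mathbb E\|\mu-g\|^2\le C^*(\alpha)^2\sigma^2\,(V/\xi+4\theta).$$

*Proof.* Pinelis's inequality [9, Theorem 3.5] gives $\Pr(\|x_k-g\|>t)\le2e^{-\xi t^2/(2\sigma^2)}$ for each benign agent. With probability at least $1-\theta$, all benign reports are therefore within $r=\sigma\sqrt{V/\xi}$ of $g$.

Run ConeVote with radii $r$ and $\sigma$, obtaining $c$ and $c'$. Let $\mu$ be the projection of $c$ onto $B(c',C^*\sigma)$, a ball that always contains $g$. The error is at most $C^*r$ on the good event and at most $2C^*\sigma$ otherwise. ∎

*Remark.* The convergence proof in [1] uses the aggregation rule only through its mean squared error. With $\theta=V/(4\xi)$, their Lemma 4 bounds this error by $72\sigma^2V/\xi$. Corollary 1 replaces $72$ by $2C^*(\alpha)^2$. This equals $4.5$ at $\alpha=1/3$ and is below $72$ for all $\alpha\le0.49$. It needs no condition on the previous aggregate.

## VI. Computational Efficiency

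A ConeVote merge and a ConeVote-S step each take $O(d)$ operations. The table compares proved upper bounds on the ratio, rounded to two decimals. Storage is that of the usual implementation.

| Rule | Stored vectors | $\alpha=0.1$ | $0.2$ | $1/3$ | $0.4$ | $0.49$ |
|---|---|---|---|---|---|---|
| SecApp center gradient [1] | $K$ | 3 | 3 | 3 | 3 | 3 |
| Coordinate-wise median [4] | $K$ | 1.50 | 1.63 | 2.00 | 2.45 | 7.14 |
| Geometric median [5] | $K$ | 1.01 | 1.03 | 1.15 | 1.34 | 3.61 |
| ConeVote | 1 | 1.08 | 1.19 | 1.50 | 1.87 | 5.59 |

With $\vartheta=\arccos\frac{\alpha}{1-\alpha}$, the last three rows are $1/\sin(\vartheta/2)$, $1/\sin\vartheta$ and $\pi/(2\vartheta)$. For every $\alpha$, ConeVote thus improves on the linear-time bound of [4] and is within a factor $\pi/2$ of the geometric median bound. Unlike the medians, it needs $r$.

## VII. Related Works

**Majority clustering.** The closest algorithmic work is Narayanan's [4], which finds a majority ball in deterministic linear time. Its algorithm for normed spaces uses the pairing rule of Observation 2 and repairs the growth in radius by revisiting the data. Streaming clustering with outliers [12] does not assume a known radius, and its storage grows with the number of outliers. Cancellation comes from Boyer and Moore [3], and the requirement to work on every tree is that of mergeable summaries [6].

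**Cones.** A ConeVote merge is twice the midpoint in the Euclidean cone over $\mathbb R^d$. Lemma 1 is an instance of Berestovskii's theorem on such cones, combined with the convexity of Busemann functions [8]. That geometry is classical. To our knowledge, its use for robust aggregation and the matching lower bound are new.

**Byzantine-robust aggregation.** FedPG-BR [2] uses a majority filter like SecApp's. Centered clipping [11] reduces aggregation to a sum, but its one-step error depends on the accuracy of an anchor. Hierarchical defenses are proposed in [16], [17].

**Euclidean diameter.** Space of the form $K^{\Theta(1/C^2)}$ is familiar from diameter estimation. Indyk [13] gives such an upper bound. Padaki, Singal and Waingarten [14] prove a nearly matching lower bound for dynamic streams, and Giliberti and Hajiaghayi [15] give an entropy argument for streams of linear length. Appendix B also works by hiding one distant point. It applies to deterministic relays without deletions and allows an anchor. It bounds bits per coordinate, so it remains informative when $d$ is much larger than $K$.

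## VIII. Conclusion

With a known noise radius and a fixed malicious fraction below one half, majority filtering can run with FedAvg's state on any tree. Among rules with FedAvg's symmetries, the exact cost is the factor $C^*(\alpha)$. For a bare majority, three vectors give constant error at one server. Deterministic relays on general trees need polynomially larger messages unless their anchor is already accurate.

## Appendix A. Proof of Theorem 2

Take $r=1$. For the analysis, attach a distribution $Q$ to $b$. It is the point mass at $x$ after step 1, and the uniform distribution on $A$ when step 4 changes $b$. Thus $Q$ has mean $b$, variance at most $4$, and support in $B(b,10)$. Also, $A\subset B(b,5)$, and between reports $A$ is empty whenever $n=0$.

We show that the reports read so far satisfy, for all $y$,
$$\sum_k\chi_{x_k}(y)\ \le\ w\cos\angle(c,y)+n\chi_Q(y)+\sum_{x\in A}\chi_x(y).\tag{4}$$
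Steps 1 and 2 add the same term to both sides. The low-variance case of step 4 leaves the right side unchanged.

*Step 3.* If $\|x-b\|>12$, no unit ball contains $x$ and meets the support of $Q$. Then $\chi_x+\chi_Q\le0$, and (4) is preserved.

If $5<\|x-b\|\le12$, Lemma 1 reduces the claim to $\chi_x(y)+\chi_Q(y)\le\cos\angle(x,y)$. There are three cases.

- If $\|y-x\|\le1$, every point of $B(y,1)$ is more than $3$ from $b$. Chebyshev's inequality gives this ball $Q$-mass at most $4/9$. The sum is at most $8/9<\cos(1/19)$.
- If $1<\|y-x\|\le23$, the sum is at most $0$, and the cosine is positive because $23/19<\pi/2$.
- If $\|y-x\|>23$, the sum equals $-2$.

*Step 4 with variance above $4$.* By Lemma 1, it suffices to show $\chi_A(y)\le\cos\angle(b,y)$. This is clear if $B(y,1)$ misses $A$. Otherwise $\|y-b\|\le6$ and $A\subset B(y,11)$. Let $p$ be the fraction of $A$ outside $B(y,1)$. The variance is at most the mean squared distance to $y$, so $4<(1-p)+121p$ and $p>1/40$. Hence
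$$\chi_A(y)=1-2p<\frac{19}{20}\le1-\frac{18}{361}\le\cos\frac6{19}\le\cos\angle(b,y).$$

*Output.* At the end, the left side of (4) is positive at $y=g$. If $n+|A|\ge w$, this forces $\|g-b\|\le11$. If $w>n+|A|$, it forces $\angle(c,g)<\pi$, so $\|g-c\|<19\pi<60$. ∎

## Appendix B. Lower Bound in Theorem 3

**Proposition 1.** *Let $f<K/2$ and $s\ge1$, let $h\ge1$ be an integer, and put $m=\lceil1200h^2s\rceil$. Suppose that*
$$m^h\le\frac{K-f}{K-2f},\qquad d\ge4\ln(20K),\qquad\Lambda\ge\sqrt{2h}.$$
*Then on some tree of height $h+2$, every general $s$-bit scheme has ratio at least $\sqrt h/14$.*

*Proof.* Rescale so that $r=2\sqrt h$, and put the anchor at $0$. Let $\nu=\mathcal N(0,I/d)$. We use two standard facts.

- For $z\sim\nu$, the chi-square Chernoff bounds give $\Pr(\|z\|\notin[1/2,2])\le2e^{-d/4}\le1/(10K)$.
- By Talagrand's inequality [10], every law $P$ has a coupling of $z\sim P$ and $u\sim\nu$ with $\mathbb E\|z-u\|^2\le\frac2d\,\mathrm{KL}(P\|\nu)$. Optimal couplings can be chosen measurably in $P$ [18, Corollary 5.22].

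*The tree and a reference law.* Take a complete $m$-ary tree of depth $h$ with top node $v_0$. Attach $K-2f$ agents to each bottom node. Connect $v_0$ and the remaining agents, of whom there are at least $f$, to the root.

Give $v_0$ the position $hp_0$, where $p_0\sim\nu$. Each node of the $m$-ary tree has its parent's position plus an independent increment drawn from $\nu$. Agents report the position of their bottom node. We call this the reference law. Under it, a position at depth $j$ is $L_j=\sqrt{h^2+j}$ times a sample from $\nu$.

*A poorly described path.* Consider a node of depth below $h$ with position $y$, outgoing message $M$ and child increments $z^1,\dots,z^m$. The increments are independent of each other and of $y$, so
$$\sum_iI(z^i;y,M)\le I(z^1,\dots,z^m;M\mid y)\le sd\ln2.$$
Some child therefore has $I(z^i;y,M)\le sd\ln2/m$. Following such children defines a fixed path $v_0,\dots,v_h$. Let $y_j$ and $M_j$ be the position and message of $v_j$. Put $p_j=y_j/L_j$ and $z_j=y_{j+1}-y_j$.

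*Resampling.* Draw an initial configuration from the reference law, and draw $u_0\sim\nu$ independently. We perform stages $j=0,\dots,h-1$ under the following invariant: before stage $j$, the pair $(y_j,M_j)$ has its reference law, and $u_j\sim\nu$ is independent of it.

In stage $j$, redraw $z_j$ from its reference conditional law given $(y_j,M_j)$, coupled optimally to $u_j$. Talagrand's inequality gives
$$\mathbb E\|z_j-u_j\|^2\le2s\ln2/m.\tag{5}$$
Then redraw all other increments below $v_j$ from their reference conditional law given $(y_j,M_j,z_j)$. Almost surely $v_j$ still sends $M_j$. The messages of its ancestors are therefore unchanged.

The position $y_j$ and the new increments below $v_j$ jointly have their reference law. In particular, $p_j$, $z_j$ and the increments below $v_{j+1}$ are independent samples from $\nu$. With $\omega_j=\arctan(1/L_j)$, we have
$$p_{j+1}=p_j\cos\omega_j+z_j\sin\omega_j.$$
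Define
$$u_{j+1}=-p_j\sin\omega_j+z_j\cos\omega_j.$$
By rotation invariance, $u_{j+1}\sim\nu$ is independent of $p_{j+1}$ and the increments below $v_{j+1}$ jointly. These determine $(y_{j+1},M_{j+1})$, so the invariant is restored.

*Displacement.* The pair $(p_{j+1},u_{j+1})$ is the rotation by $\omega_j$ of $(p_j,u_j)+(0,z_j-u_j)$. Put $\Gamma=\sum_{j<h}\omega_j$. Unrolling the recursion gives
$$p_h=p_0\cos\Gamma+u_0\sin\Gamma+\eta,\qquad\|\eta\|\le\sum_{j<h}\|z_j-u_j\|.$$
By (5), $\mathbb E\|\eta\|^2\le1/800$. Since $L_h^2\le2h^2$, Markov's inequality gives $\|L_h\eta\|\le h/10$ with probability at least $3/4$.

We have $1/L_h\le\sin\omega_j\le\omega_j\le1/h$, so $h/L_h\le\Gamma\le1$ and $L_h\sin\Gamma\ge0.8h$. Thus $y_h-y_0=G+L_h\eta$, where
$$G=(L_h\cos\Gamma-h)p_0+(L_h\sin\Gamma)u_0$$
is a sample from $\nu$ multiplied by a constant that is at least $0.8h$.

A union bound over $m^h+3\le4K$ Gaussian events and the Markov event has total failure probability at most $0.65$. So there is an outcome with the following properties.

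- All bottom positions of the initial configuration lie in $B(y_0,r)$.
- The final configuration has a bottom position $y_h$ with $\|y_h-y_0\|\ge0.4h-0.1h=0.3h$.
- Both $\|y_0\|$ and $\|y_h\|$ are at most $2\sqrt2h\le\Lambda r$.
- The node $v_0$ sends the same message in both configurations.

*Two indistinguishable inputs.* Let $f$ of the agents attached to the root report $y_h$, and let the others report $y_0$. With the initial configuration, this input is admissible for $g=y_0$. With the final configuration, at least $(K-2f)+f=K-f$ reports equal $y_h$, so the input is admissible for $g=y_h$.

The root receives the same data in both cases. In one of them its error is at least $0.15h\ge r\sqrt h/14$. ∎

To deduce the lower bound in Theorem 3, take
$$h=\Big\lfloor\min\Big\{\frac{\Lambda^2}2,\ \frac{\ln(f+1)}{\ln(1201s^3)}\Big\}\Big\rfloor.$$
Then $h\le s$, so $m\le1201s^3$, and Proposition 1 applies if $h\ge1$. The ratio is also always at least $1$: if every report equals the anchor, $g$ can be at distance $r$ on either side of it. The ratio is therefore $\Omega(\sqrt{h+1})$, which is the claimed order. ∎

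## Appendix C. Upper Bound in Theorem 3

**Proposition 2.** *Let $m\ge2$ be even, and let $h\ge1$ be an integer with $m^h\ge K$. On every tree, messages of $O(mh^2\log(2h))$ vectors and scalars suffice for ratio $12\sqrt h+O(1)$ under any benign majority. No anchor is needed.*

*Proof.* Take $r=1$. A message consists of a ConeVote accumulator and a list of *blocks*. The accumulator's scale $R$ is an absolute constant fixed below.

A block represents a multiset $P$ of $m^\ell$ reports. It stores only their mean $c_P$ and a *type* $(\ell,v)$, where $v$ is a nonnegative multiple of $1/h$. A single report has type $(0,0)$. Blocks are disjoint, so $\ell\le h$.

Let $a_i=2^i/\sqrt h$ for $0\le i\le I$, where $I$ is the first index with $a_I\ge64$. A node merges the accumulators it receives and pools the blocks. It then applies the following operations until none is possible. Each operation reduces the number of blocks.

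- **Join.** Take $m$ blocks of one type with $v<36$ whose means have diameter at most $a_i$. If $i\ge1$, require that they can be paired so that paired means are more than $a_i/2$ apart. Replace them by their union, of type $(\ell+1,v+a_i^2)$.
- **Cancel.** Delete three blocks of one type with $v<36$ whose means are pairwise more than $32$ apart.
- **Retire.** Delete a block with $v\ge36$, and merge $((1-\delta)|P|,c_P)$ into the accumulator. Here $\delta=1/(4\cdot51^2)$.

*Message size.* When Cancel is impossible, the means of each type split into two sets of diameter at most $64$. Consider a set of diameter at most $a_i$ with $i\ge1$, and take a maximal matching of pairs more than $a_{i-1}$ apart. It covers fewer than $m$ blocks, since Join is impossible. The unmatched means have diameter at most $a_{i-1}$. At scale $a_0$, fewer than $m$ blocks remain. So each of the $O(h^2)$ surviving types has at most $2m(I+1)$ blocks.

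*Moments.* If $X$ is uniform on a block of type $(\ell,v)$, then for all $y$,
$$\|X-c_P\|\le\sqrt{\ell v},\qquad\operatorname{Var}X\ge\frac{v-\ell/h}{16},\qquad\mathbb E\|X-y\|^4\le(\|c_P-y\|^2+3v)^2.\tag{6}$$
These hold for single reports. For a Join at scale $a$, let $Z$ be a uniformly chosen old mean minus the new mean. Then $\mathbb EZ=0$ and $\|Z\|\le a$.

The first bound persists because $\sqrt{\ell v}+a\le\sqrt{(\ell+1)(v+a^2)}$. The new variance is the average old variance plus $\mathbb E\|Z\|^2$. If $i\ge1$, the pairing gives $\mathbb E\|Z\|^2\ge a^2/16$. If $i=0$, the quantity $v-\ell/h$ is unchanged. This proves the second bound.

For the third, let $u$ be the new mean minus $y$, and put $t=\|u\|^2+3v$. Then
$$\mathbb E(\|u+Z\|^2+3v)^2\le\mathbb E(t+a^2+2\langle u,Z\rangle)^2\le(t+a^2)^2+4a^2t\le(t+3a^2)^2.$$
This proves (6). In particular,
$$\Pr(\|X-c_P\|\ge\tau)\le9v^2/\tau^4\qquad(\tau>0).\tag{7}$$

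*Cancel loses no margin.* For any $y$, two of the three means are more than $16$ from $y$. By (7) with $\tau=15$, each of those two blocks has at most a quarter of its reports in $B(y,1)$. So at most half of the deleted reports lie in that ball, and their total margin is at most zero.

*Retire loses no margin.* A retired block has $36\le v\le36+128^2$. For $Y=\|X-y\|^2$, the bounds (6) give
$$\mathbb EY\ge\|c_P-y\|^2+v/17\ge\max\{2,\ (\mathbb EY^2)^{1/2}/51\}.$$
The Paley–Zygmund inequality gives $\Pr(Y>1)\ge\delta$, so $\chi_P(y)\le1-2\delta$ for all $y$.

By (7), there is an absolute constant $D$ such that $\chi_P(y)\le-1+\delta$ whenever $\|y-c_P\|>D$. Fix $R\ge\max\{1,D\}$ with $\cos(D/R)\ge1-\delta$. Both inside and outside $B(c_P,D)$, we then have
$$\chi_P(y)\le(1-\delta)\cos\angle(c_P,y).$$

*Decoding.* Put $\rho=1+6\sqrt h$. From its accumulator $(w,c)$ and its surviving blocks, the root forms
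$$U(y)=w\cos\angle(c,y)+\sum_P|P|\,\big(2\cdot\mathbf 1\{\|y-c_P\|\le\rho\}-1\big).$$
The last two steps, Lemma 1 and the first bound in (6) give $U(y)\ge\sum_k\chi_{x_k}(y)$. In particular, $U(g)\ge1$.

If $\|y-y'\|>\max\{2\rho,\pi R\}$, then $U(y)+U(y')\le0$ term by term. The root outputs any $y$ with $U(y)>0$. Such a point is within $\max\{2\rho,\pi R\}$ of $g$. ∎

*Finite precision.* With $r=1$ and the anchor at $0$, project each report onto $B(0,\Lambda)$. This does not increase its distance to $g$. Round it to $d^{-1/2}\mathbb Z^d$ and run Proposition 2 with radius $3/2$.

By volume, a ball of radius $t$ contains at most $(O(1+t/\varepsilon))^d$ points of $\varepsilon d^{-1/2}\mathbb Z^d$. Block sums can therefore be sent exactly with $O(dq)$ bits each, where $q=\log_2(K\Lambda)$.

At most $2K$ nodes do more than forward a message. Each of them rounds $w$ down to a multiple of $1/(8K)$, and moves $c$ by at most $1/(8K^2)$ to a lattice point. The accumulator then also takes $O(dq)$ bits. Since $w\le K$, these roundings weaken the bound on $U$ by at most $1/2$ in total. Hence $U(g)>0$ still holds.

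Take $h=\lceil\log_mK\rceil$. The scheme uses at most $c_1mq^4$ bits per coordinate, for an absolute constant $c_1$. Since $s\ge q^5$, every even $m\le s^{1/5}/c_1$ fits the budget. If $s$ exceeds a suitable absolute constant, we can take $m\ge s^{1/10}$ and obtain ratio $O(\sqrt{1+\log K/\log s})$.

Outputting the anchor always gives ratio $\Lambda$. This also covers bounded $s$, because $\Lambda$ is then bounded. The better of the two methods proves the upper bound. ∎

## Appendix D. Limitation and Future Works

The lower bounds concern one round of aggregation, with benign reports placed arbitrarily in a ball. They are not lower bounds on trajectory complexity, or for identically distributed benign agents. The exact constant of Theorem 1 applies to the stated class of merge rules, and rules with more state can do better. Theorem 3 does not cover secret randomness. Its upper bound has a large additive constant, and we make no claim about decoding time. We ran no driving experiments.

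Two questions remain: the best ratio with a constant number of vectors at one server, and whether Proposition 1 is tight for every $f$.
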